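\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\GOOD}{\mathrm{GOOD}}
\newcommand{\BAD}{\mathrm{BAD}}
\newcommand{\Act}{\mathrm{Active}}
\newcommand{\algo}{\textsc{ArmSwitch}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\LARGE\bf A Short Proof of the Dynamic Regret Bound of \algo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with $K$ arms and horizon $N$, in which the reward distributions vary arbitrarily and the optimal arm changes $S$ times. Abbasi-Yadkori, Gy\"orgy and Lazi\'c showed that their algorithm \algo{}, which does not know $S$, has expected dynamic regret $O(\sqrt{K(S+1)N}\log^2(KN))$. We give a short, self-contained proof for the same algorithm, which also lowers the exponent of the logarithm to $3/2$. Earlier analyses of such algorithms cut time into intervals fitted to the reward gaps, and then study how exploration lines up with those intervals. We replace this construction by one telescoping inequality for truncated sliding-window sums.
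\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner picks one of $K$ arms in each of $N$ time steps and sees only the reward of that arm. When the reward distributions vary over time, a natural benchmark is the policy that always plays the currently best arm. The shortfall against this policy is the dynamic regret.

If the distributions change $M$ times and $M$ is known, regret $\widetilde O(\sqrt{K(M+1)N})$ is attained by EXP3.S \citep{ACFS}. The \textsc{AdSwitch} algorithm of \citet{AGO} reaches this rate without knowing $M$, by revisiting discarded arms at random times and for random durations. \citet{AGL} replaced $M$ by the number $S$ of changes of the optimal arm: their algorithm \algo{} has regret $O(\sqrt{K(S+1)N}\log^2(KN))$.\footnote{Our numbering and our description of their proof follow the arXiv version. We have not compared with the text of the journal version.} Independently, \citet{SK} gave an algorithm that adapts to the still smaller number of significant shifts, with a factor $\log^3N$ in their main theorem. Recently, \citet{Z} obtained $O(\sqrt{K(S+1)N}\log^4N)$ regret against every comparator with $S$ switches, for all $S$ at once. That more general guarantee is for a different method, which combines EXP3.S with mirror-descent subroutines on dyadic intervals and random learning rates.

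This paper gives a simpler proof of the theorem of \citet{AGL}. The hard step is to show that an arm cannot collect much regret without being eliminated. For this, they partition time into ``candidate intervals'', each just long enough to expose the arm. Neighboring intervals can have very different lengths, and their proof needs a separate treatment of rapidly growing intervals, two auxiliary inequalities, and a backward induction through nested conditional expectations. \citet{SK} also build a partition fitted to the gaps, into ``bad segments'', and show that a suitably placed replay of suitable length occurs in one of them.

We need no such partition. Call a time window $W$ \emph{heavy} if the regret of the arm on $W$ exceeds $D\sqrt{|W|}$, where $D=\widetilde O(\sqrt K)$ is the detection threshold. Truncate the regret of every window at this threshold and average over all windows of a given length. At the shortest length nothing is truncated, at the longest little remains, and between consecutive lengths mass is lost only in heavy windows. Telescoping gives
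\[
\text{regret}\;\le\;O\big(D\sqrt{(S+1)N}\big)+D\sum_{W\text{ heavy}}|W|^{-1/2}.
\]
In episode $s$, \algo{} schedules a discarded arm for the window $W$ with probability exactly $\sqrt{s/N}\,|W|^{-1/2}$. The sum is therefore proportional to the expected number of explorations that would expose our arm. If it is large, the arm is unlikely to survive.

The rest of the proof becomes shorter as well. It uses one concentration event in place of four, one inequality for the plays of both retained and discarded arms, and no case split on whether the optimal arm has been discarded. It also accounts explicitly for two delicate points: the arm that survives an episode depends on the future, and an optimal arm can be eliminated on data collected before it became optimal.

Several ingredients are borrowed. Comparing with the last surviving arm, and charging exploration to the random events that start it, follow \citet{AGO} and \citet{AGL}. Drawing the exploration schedule in advance and applying a union bound to it follow \citet{SK}. The concentration argument is the standard one behind the inequality of \citet{F}. Our contribution is the window inequality (Lemma~\ref{lem:window}) and the proof built around it. The inequality is in the spirit of a Calder\'on--Zygmund decomposition averaged over shifts; we do not know of an earlier use in this problem.

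\subsection{Notation}
We write $[m:n]=\{m,\dots,n\}$ and $[n]=[1:n]$, and call such sets of integers intervals. For a sequence $(x_t)$ and an interval $I$, we put $x_I=\sum_{t\in I}x_t$. The symbols $\vee$ and $\wedge$ stand for maximum and minimum, $\one\{\cdot\}$ is an indicator, and $\log$ is the natural logarithm.

\section{Problem setting}

Let $K,N\ge2$. For each step $t\in[N]$ and arm $a\in[K]$, a distribution on $[0,1]$ with mean $g_t(a)$ is fixed in advance. In step $t$ the learner plays an arm $A_t$ and observes a fresh sample $r_t$ from its distribution. Fix optimal arms $a_t^*\in\arg\max_a g_t(a)$, and define
\[
c_t(a)=g_t(a_t^*)-g_t(a)\in[0,1],\qquad
R_N=\sum_{t=1}^Nc_t(A_t),\qquad
S=\sum_{t=1}^{N-1}\one\{a_t^*\ne a_{t+1}^*\}.
\]
The learner knows $K$ and $N$, but not $S$.

\section{Algorithm}

\subsection{The \algo{} algorithm}

Algorithm~\ref{alg} is the algorithm of \citet{AGL}, with exploration obligations measured in time steps. Our $B(a)$ is $K$ times theirs. Their parameter $\varepsilon$ corresponds to the length $\ell=K/\varepsilon^2$, so that their probability $\varepsilon\sqrt{s/(KN)}$ equals $\sqrt{s/(N\ell)}$, and $\ell$ ranges over
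\[
\cL=\{4K,\,4^2K,\,\dots,\,4^{\lceil\log_2N\rceil}K\}.
\]
We generate the exploration decisions from independent uniform variables $U(n,a,\ell)$ on $[0,1]$, one for each $(n,a,\ell)\in[N]\times[K]\times\cL$, all drawn before play starts.

\begin{algorithm}[ht]
\caption{\algo{} with parameter $\delta\in(0,1)$}
\label{alg}
\begin{algorithmic}[1]
\STATE $s\gets0$, $\GOOD\gets\emptyset$. Throughout, $\BAD=[K]\setminus\GOOD$.
\FOR{$n=1,\dots,N$}
\STATE If $\GOOD=\emptyset$, begin an episode: $s\gets s+1$, $\GOOD\gets[K]$, and $\Act(a)\gets n$ for all $a$.
\FOR{$a\in\BAD$ and $\ell\in\cL$ with $U(n,a,\ell)\le\sqrt{s/(N\ell)}$}
\STATE Issue a \emph{request} of length $\ell$: if $B(a)=0$, set $\Act(a)\gets n$. In any case, set $B(a)\gets B(a)\vee\ell$.
\ENDFOR
\STATE The \emph{active} arms are $\cA_n=\GOOD\cup\{a\in\BAD:B(a)\ge1\}$.
\STATE With probability $|\cA_n|/K$, draw $A_n$ uniformly from $\cA_n$ and put $\widetilde A_n=A_n$.\\ Otherwise, draw $A_n$ uniformly from $\GOOD$ and put $\widetilde A_n=*$.
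\STATE Play $A_n$, observe $r_n$, and decrease $B(a)$ by $1$ for all $a\in\cA_n\cap\BAD$.
\STATE \emph{Eliminate} each arm $a$ that loses a comparison (Section~\ref{sec:comp}): put it in $\BAD$ and set $B(a)\gets0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\cH_t$ be generated by all the variables $U$ and by the steps before $t$, and let $P_t(a)=\P(A_t=a\mid\cH_t)$. Then $P_t(a)$ is the same for all GOOD arms, equals $1/K$ for active BAD arms, and vanishes for inactive arms. For every active arm, $\P(\widetilde A_t=a\mid\cH_t)=1/K$.

A \emph{spell} of arm $a$ is a maximal interval on which $a$ is active with the same value of $\Act(a)$. In each episode every arm has one GOOD spell, which begins with the episode. Its other spells are BAD, and each begins with a request. A BAD spell ends only when the arm is eliminated, its counter $B(a)$ runs out, or the episode ends.

\subsection{Comparison of arms}
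\label{sec:comp}

In step $n$, arm $a$ is compared with arm $a'$ on every interval $I$ that ends at $n$ and lies in a spell of each of them. One comparison uses $X_t=\widetilde A_t$ and weights $p_t=1/K$. If both spells are GOOD, a second one uses $X_t=A_t$ and $p_t=P_t(a)$. In both cases,
\[
p_t=\P(X_t=a\mid\cH_t)=\P(X_t=a'\mid\cH_t)\qquad(t\in I).
\]
Arm $a$ \emph{loses} the comparison if\footnote{The original pseudocode updates GOOD while it loops over pairs of arms. The order of that loop is irrelevant here: we rely on a comparison being performed only when both spells continue into the next step.}
\begin{equation}
\label{eq:test}
\sum_{t\in I}\big(\one\{X_t=a'\}-\one\{X_t=a\}\big)r_t>12\,C\big(\sqrt{p_I}\vee C\big),
\qquad C=\sqrt{\log\frac{2KN^2(\log|I|+2)}{\delta}}.
\end{equation}

\subsection{Regret of \algo}

\begin{theorem}
\label{thm}
Let $K,N\ge2$, $\delta\in(0,1)$ and $\Lambda=\log(4KN^2/\delta)$. If the optimal arm changes $S\ge0$ times, then \algo{} satisfies
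\[
\E[R_N]\le300\,\Lambda^{3/2}\sqrt{K(S+1)N}.
\]
\end{theorem}

For $\delta=1/N$ we have $\Lambda\le3\log(KN)$, so $\E[R_N]\le1600\sqrt{K(S+1)N}\log^{3/2}(KN)$. Since $\log(KN)>1$, this implies Theorem~3.1 of \citet{AGL}.

\section{Analysis}

We may assume $K(S+1)\le N$, because otherwise $R_N\le N\le\sqrt{K(S+1)N}$. Put
\[
D=33\sqrt{K\Lambda},\qquad T=\sqrt{(S+1)N},\qquad w(y)=\sqrt{\Lambda(y\vee\Lambda)}.
\]
Note that $\Lambda\ge3$ and $\Lambda\ge1+|\cL|$. Also $\Lambda\le C^2\le2\Lambda$, so the threshold in \eqref{eq:test} lies between $12w(p_I)$ and $24w(p_I)$.

\subsection{Useful lemmas}

The first lemma is a routine concentration bound, proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:conc}
The following event $\cE$ has probability at least $1-\delta/(8N)$. For every $X\in\{A,\widetilde A\}$, arm $a$ and interval $I\subseteq[N]$, with $p_t=\P(X_t=a\mid\cH_t)$,
\[
\Big|\sum_{t\in I}\big(\one\{X_t=a\}r_t-p_tg_t(a)\big)\Big|\le4w(p_I).
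\]
\end{lemma}

\begin{lemma}
\label{lem:basic}
On $\cE$, the following hold.
\begin{itemize}
\item[(i)] An eliminated arm is suboptimal in some step of the spell that the elimination ends.
\item[(ii)] Every comparison of $a$ with $a'$ on $I$ satisfies $\sum_{t\in I}p_t\big(g_t(a')-g_t(a)\big)\le33\sqrt{\Lambda p_I}$.
\item[(iii)] There are at most $S+1$ episodes.
\end{itemize}
\end{lemma}

\begin{proof}
The sum in (ii) is within $8w(p_I)$ of the left side of \eqref{eq:test}. It is therefore positive when $a$ loses, which gives (i).

The sum is at most $p_I$, so (ii) holds if $p_I\le\Lambda$. Otherwise $|I|\ge2$ and $w(p_I)=\sqrt{\Lambda p_I}\ge1$. Since $I$ lies in one spell of $a$, this arm did not lose on the interval obtained by deleting the last step of $I$. That interval contributes at most $(24+8)w(p_I)$, and the last step at most $1$.

An episode that empties GOOD eliminates the arm that was optimal in its first step. By (i), it contains two consecutive steps with different optimal arms. There are at most $S$ such episodes, which gives (iii).
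\end{proof}

\subsection{Preliminaries to the proof of Theorem~\ref{thm}}

Let $E_s$ be the interval occupied by episode $s$. GOOD is nonempty whenever an arm is played, so the GOOD spell of some arm is all of $E_s$. Call the smallest such arm the \emph{survivor} of the episode, and denote it by $b_t$ for $t\in E_s$. Then $\E[R_N]=\E[\overline R]$, where
\[
\overline R=\sum_{t,a}P_t(a)c_t(a)
=\underbrace{\sum_{t,a}P_t(a)\big(g_t(b_t)-g_t(a)\big)}_{R^{(1)}}
+\underbrace{\sum_tc_t(b_t)}_{R^{(2)}}.
\]
Lemma~\ref{lem:R1} shows that $R^{(1)}\le DT+DZ$ on $\cE$, for a variable $Z\ge0$ with mean at most $(\Lambda-1)T$. Lemma~\ref{lem:R2} shows that $R^{(2)}\le8\Lambda DT$ on $\cE\cap\cF$, for an event $\cF$ of probability at least $1-\delta/(8N)$. Since $\overline R\le N$ always, these give
\[
\E[R_N]\le9\Lambda DT+1\le300\,\Lambda^{3/2}\sqrt{K(S+1)N},
\]
which is the theorem.

\subsection{Bounding $R^{(1)}$, the regret with respect to the survivors}

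\begin{lemma}
\label{lem:R1}
Let $Z=\frac1K\sum_{n,a,\ell}\sqrt\ell\;\one\big\{U(n,a,\ell)\le\sqrt{(S+1)/(N\ell)}\big\}$. Then $\E[Z]\le(\Lambda-1)T$, and $R^{(1)}\le DT+DZ$ on $\cE$.
\end{lemma}

\begin{proof}
Each of the $NK|\cL|$ summands has mean $\sqrt{(S+1)/N}$, so $\E[Z]=|\cL|T\le(\Lambda-1)T$.

On any spell $I$ of an arm $a$, GOOD or BAD, $a$ is compared with the survivor using the weights $P_t(a)$. By Lemma~\ref{lem:basic}(ii), the spell contributes at most $33\sqrt{\Lambda P_I(a)}$ to $R^{(1)}$.

There are at most $K(S+1)$ GOOD spells, and their weights $P_I(a)$ add up to at most $N$. By the Cauchy--Schwarz inequality, they contribute at most $DT$.

A BAD spell $I$ has weight $|I|/K$, and $|I|$ is at most the total length of the requests for its arm issued during $I$. It thus contributes at most $\frac DK\sum\sqrt\ell$, summed over those requests. As $s\le S+1$, every request is counted in $Z$.
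\end{proof}

\subsection{Bounding $R^{(2)}$, the regret of the survivors}

Let $H$ be the largest number of the form $4^jK$, $j\ge0$, with $H\le N/(S+1)$. A \emph{window} is an interval whose length belongs to $\cL$ and is at most $H$. For a family $\cW$ of windows, put
\[
\mu(\cW)=\sum_{W\in\cW}|W|^{-1/2}.
\]
A window $W\subseteq[N]$ is \emph{heavy for $a$} if $c_W(a)>D\sqrt{|W|}$. For an interval $E\subseteq[N]$, let $\cW(E,a)$ consist of the windows $W\subseteq E$ that are heavy for $a$ and are preceded by another such window $W'$, in the sense that
\[
\max W'<\min W\quad\text{and}\quad a_t^*\text{ is constant on }[\min W':\max W].
\]
The family $\cW(E,a)$ is not random. The role of $W'$ is to rule out the use of data from before the last change of the optimal arm.

\begin{lemma}
\label{lem:coins}
There is an event $\cF$ of probability at least $1-\delta/(8N)$ such that, on $\cE\cap\cF$, every episode $s$ and its survivor $b$ satisfy $\mu(\cW(E_s,b))\le2\Lambda\sqrt{N/s}$.
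\end{lemma}

\begin{proof}
Say that a window with first step $n$ and length $\ell$ is \emph{$s$-selected} if $U(n,a_n^*,\ell)\le\sqrt{s/(N\ell)}$. Distinct windows use independent variables. Hence a fixed family $\cW$ contains no $s$-selected window with probability at most $\exp(-\sqrt{s/N}\,\mu(\cW))$. Let $\cF$ be the event that $\cW(E,a)$ contains an $s$-selected window for all $s\in[N]$, $E$ and $a$ with $\mu(\cW(E,a))>2\Lambda\sqrt{N/s}$. By a union bound, $\cF$ fails with probability at most $KN^3e^{-2\Lambda}\le\delta/(8N)$.

It remains to show that, on $\cE$, no $W\in\cW(E_s,b)$ is $s$-selected. Let $W'$ precede $W$, and put $n=\min W$ and $o=a_n^*$. Neither $W'$ nor $W$ lies in a spell of $o$. Otherwise $b$ would be compared with $o$ on that window with weights $1/K$, and Lemma~\ref{lem:basic}(ii) would say that the window is not heavy for $b$.

Suppose that $W$ is $s$-selected. Then $o$ is active in step $n$; let $J$ be its spell containing $n$. Since $J$ does not contain $W'$, it starts after $\min W'$. So $J$ is a BAD spell, and $o$ receives a request of length $|W|$ in step $n$. Moreover, $o$ is optimal from the start of $J$ through $\max W$, so by Lemma~\ref{lem:basic}(i) no elimination ends $J$ in this period. The counter and the episode also last through $W$. Thus $W\subseteq J$, a contradiction.
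\end{proof}

\begin{lemma}
\label{lem:R2}
On $\cE\cap\cF$, we have $R^{(2)}\le8\Lambda DT$.
\end{lemma}

\begin{proof}
Put $x_t=c_t(b_t)$ for $t\in[N]$ and $x_t=0$ for all other integers. Let $\cV$ be the family of windows with $x_W>D\sqrt{|W|}$. Lemma~\ref{lem:window} below and $H>N/(4(S+1))$ give
\begin{equation}
\label{eq:R2}
R^{(2)}\le4DT+D\mu(\cV).
\end{equation}

The restarts and the changes of the optimal arm divide $[N]$ into at most $2S+1$ pieces. Mark the step $N+1$ and the first step of each piece. In each piece that contains a window of $\cV$, also mark the earliest step at which such a window ends. This makes fewer than $4(S+1)$ marks. A step lies in $\ell$ windows of length $\ell$, so the windows containing a mark contribute to $\mu(\cV)$ at most
\[
4(S+1)\sum_{\ell\in\cL,\ \ell\le H}\sqrt\ell\;\le\;8(S+1)\sqrt H\;\le\;8T.
\]
Any other window of $\cV$ lies inside one piece, and starts after another window of $\cV$ in that piece has ended. It therefore belongs to $\cW(E_s,b)$ for its episode $s$ and survivor $b$. By Lemma~\ref{lem:coins},
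\[
\mu(\cV)\le8T+\sum_{s=1}^{S+1}2\Lambda\sqrt{N/s}\le(8+4\Lambda)T.
\]
Insert this in \eqref{eq:R2} and use $\Lambda\ge3$.
\end{proof}

\subsection{Technical lemma}

\begin{lemma}[Window inequality]
\label{lem:window}
Let $H=4^jK\le N$ with $j\ge0$ an integer, let $D\ge\sqrt K$, and let $(x_t)_{t\in\mathbb Z}$ take values in $[0,1]$ and vanish outside $[N]$. Let $\cV$ be the family of intervals $W$ with $|W|\in\{4^iK:1\le i\le j\}$ and $x_W>D\sqrt{|W|}$. Then
\[
\sum_tx_t\le\frac{2DN}{\sqrt H}+D\sum_{W\in\cV}|W|^{-1/2}.
\]
\end{lemma}

\begin{proof}
Define
\[
f(W)=x_W\wedge D\sqrt{|W|},\qquad M_\ell=\frac1\ell\sum_{|W|=\ell}f(W),
\]
where the sum runs over all intervals of $\mathbb Z$ of length $\ell$. If $|W|=K$, then $x_W\le K\le D\sqrt K$, so $M_K=\sum_tx_t$. Fewer than $2N$ intervals of length $H$ meet $[N]$, so $M_H\le2DN/\sqrt H$.

Now let $W$ have length $\ell=4^iK$ with $1\le i\le j$, and let $W_1,\dots,W_4$ be its quarters. Then
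\[
\sum_{k=1}^4f(W_k)\le x_W\wedge2D\sqrt\ell\le f(W)+D\sqrt\ell\;\one\{W\in\cV\}.
\]
Sum over $W$ and divide by $\ell$. Each interval of length $\ell/4$ occurs four times on the left, so
\[
M_{\ell/4}\le M_\ell+D\sum_{W\in\cV,\ |W|=\ell}\ell^{-1/2}.
\]
Adding these inequalities for $i=1,\dots,j$ proves the claim.
\end{proof}

\section{Conclusions}

We have proved the regret bound of \algo{}, with $\log^{3/2}(KN)$ in place of $\log^2(KN)$, without changing the algorithm or its thresholds. The main step is a deterministic inequality that bounds the regret of the surviving arms by a weighted count of heavy windows. Its weights are proportional to the exploration probabilities of the algorithm, so the analysis of change detection reduces to a product over independent coins and a union bound.

\appendix
\section{Auxiliary proof}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $X$, $a$ and $I$. Put $Y_t=\one\{X_t=a\}r_t\in[0,1]$ and $V=\sum_{t\in I}(Y_t-p_tg_t(a))$. We have $\E[Y_t\mid\cH_t]=p_tg_t(a)$ and $\E[Y_t^2\mid\cH_t]\le p_t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, every $\lambda\in[-1,1]$ satisfies
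\[
\E[e^{\lambda Y_t}\mid\cH_t]\le\exp\big(\lambda p_tg_t(a)+\lambda^2p_t\big).
\]
Hence $\E[\exp(\lambda V-\lambda^2p_I)]\le1$, and by Markov's inequality $\lambda V\le\lambda^2p_I+2\Lambda$ except with probability $e^{-2\Lambda}$.

Take a union bound over $X$, $a$, $I$ and $\lambda=\pm k^{-1/2}$ with $k\in[N]$. Except with probability $4KN^3e^{-2\Lambda}=\delta^2/(4KN)\le\delta/(8N)$, all these choices satisfy
\[
|V|\le p_I/\sqrt k+2\Lambda\sqrt k.
\]
Let $y=p_I\vee\Lambda$ and take $k=\lceil y/\Lambda\rceil$, which belongs to $[N]$ and lies between $y/\Lambda$ and $2y/\Lambda$. This gives $|V|\le(1+2\sqrt2)\sqrt{\Lambda y}\le4w(p_I)$.
\end{proof}

\end{document}
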